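# The Exact Limit of Power Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Power spectral clustering raises the edge weights of a graph to a power $p$ and takes the limit of the minimizers of the relaxed ratio cut. Challa, Danda, Daya Sagar and Najman identified this limit with the result of minimizing one weight scale at a time, and left the normalized cut open. That identification fails when eigenvalues are tied. In this article the limit is determined for every graph and for both criteria. A closed formula gives one matrix whose trace minimizers are exactly the limits of minimizers, for all numbers of clusters at once. The convergence is exponential, and no eigengap is assumed. The matrix is computable in polynomial time for any fixed number of scales. For arbitrarily many scales, computing it is equivalent to finding the eventual sign of a branching program, and so is at least as hard as symbolic determinant identity testing. We also find exactly the sets of scales for which scale-by-scale minimization always retains the true limit.

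**Keywords** Spectral clustering, Γ-convergence, Power watershed, Normalized cut, Degenerate perturbation theory.

## 1 Introduction

Raising edge weights to a large power connects variational clustering with maximum spanning trees. For the seeded random walker this gives the power watershed [9], which has recently been used as a layer in segmentation networks [1]. In [15] the idea was extended to general costs through a *generic algorithm*: minimize the part of the cost at the largest scale, minimize the next part over the resulting set, and continue down to the smallest scale. Its output is denoted by $M_1$.

In [8], Challa, Danda, Daya Sagar and Najman applied this framework to the relaxed ratio cut and derived the method PRcut. They recall from [15] that every limit of minimizers lies in $M_1$ [8, Theorem 1]. Their main theorem states the converse [8, Theorem 2]. They ask for an extension to the normalized cut, whose minimizers need not stay bounded. Both statements hold when a certain contracted eigenproblem has no tie at its $m$-th eigenvalue, $m$ being the number of clusters. We show that both can fail otherwise.

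Ties are also where the leading-order theories stop. In [7] asymptotic spectra are computed from a spanning tree. In [5] the limiting Markov semigroup is found at every time scale, which determines the limiting subspace when the reduced generator has no tie. In [17] limiting eigenvectors are obtained from Schur complements, up to an ambiguity that remains when two eigenvalues have the same leading term [17, Example 2.13]. The ambiguity can be removed recursively, by the reduction process for one analytic parameter [13], or after blowing up the parameter space for several [16]. The bare existence of a limiting eigenspace also follows from the o-minimality of the real exponential field [18]. These results give neither a closed formula for the limit nor its complexity when there are several scales.

The contributions of this article are the following.

1. An exact formula for the set of limits of minimizers, with exponential convergence and no assumption on ties (theorem 1). For the ratio cut with a fixed set of integer scales, a power $p$ polynomial in the size of the graph already brings the minimizers close to the limit.
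2. The limit of the normalized cut for every graph, including the limit of the subspaces spanned by its possibly unbounded minimizers (theorems 1 and 2). This answers the question in [8].
3. A polynomial-time algorithm for any fixed number of scales, and a completeness theorem for arbitrarily many (theorem 3).
4. Necessary and sufficient conditions on the scales for each of the two statements in [8] to hold on all graphs (theorem 4).

Section 2 fixes the notation, section 3 gives the limit and section 4 treats its computation. Section 5 compares it with the earlier methods. Proofs are in the appendix.

**Gist of the article:** Take five vertices $a,b,c,u,v$, a heavy edge $uv$, three middle edges $au,bu,cv$, and possibly a light edge $ac$. Let $m=2$. The first eigenvector is constant, and the limit of the second vanishes at $u$ and $v$. The table gives its direction on $(a,b,c)$, as established in the proof of theorem 4.

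| Light, middle, heavy weight | Generic algorithm | True limit |
|---|---|---|
| absent, 2, 3 | every vector of sum zero | $(1,1,-2)$ |
| 1, 2, 3 | $(1,-2,1)$ | $(1,1,-2)$ |
| 1, 2, 5 | $(1,-2,1)$ | $(1,-2,1)$ |

In the second row, a slight stretching of the heavy edge gains an energy of order $(2^2/3)^p$, which outweighs the light edge. Thus ties are broken by products and quotients of the weights, and the order of the weights does not determine the limit. We handle all these interactions together by computing the limiting *sign* of a matrix whose eigenvalues are the differences $\lambda_i-\lambda_j$.

## 2 Background

Let $\mathcal G=(V,E)$ be a connected graph on $n\ge2$ vertices. As in [8], an edge $e$ has a *scale* $\widehat W(e)$, taken from a set $0<w_1<\dots<w_k$, and a *factor* $\omega(e)>0$. Its weight at power $p$ is $\widehat W(e)^p\omega(e)$. The Laplacian is
$$L^{(p)}=\sum_{i=1}^k w_i^pL_i,$$
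where $L_i$ is the Laplacian of the edges of scale $w_i$, weighted by $\omega$. The diagonal matrix of degrees is $D^{(p)}$. We often write just $L$ and $D$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Unless stated otherwise, implied constants may depend on the graph but not on $p$.

### 2.1 Spectral clustering

For a symmetric matrix $S$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, put
$$\mathcal M_m(S)=\arg\min\{Tr(H^tSH): H\in\mathbb R^{n\times m},\ H^tH=I\}.$$
Let $U^-$ and $U^+$ be spanned by the eigenvectors with eigenvalue $<\lambda_m$ and $\le\lambda_m$ respectively. By the equality case of Ky Fan's principle (see also [8, Theorem 3]), a matrix $H$ with $H^tH=I$ lies in $\mathcal M_m(S)$ if and only if its column space satisfies
$$U^-\subseteq \operatorname{col}H\subseteq U^+. \tag{1}$$

For the *ratio cut*, let $S(p)=L$. The minimizers form the set $\mathcal M_m(S(p))$. For the *normalized cut*, the constraint is $H^tDH=I$ and we let $S(p)=D^{-1/2}LD^{-1/2}$. The minimizers are then the matrices $D^{-1/2}Y$ with $Y\in\mathcal M_m(S(p))$.

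### 2.2 Γ-limits and the generic algorithm

Following [8], a Γ-limit means a limit of minimizers as $p\to\infty$. For the ratio cut, the generic algorithm computes
$$M_{k+1}=\{H:H^tH=I\},\qquad M_l=\arg\min_{H\in M_{l+1}}Tr(H^tL_lH)\quad(l=k,\dots,1).$$

### 2.3 Leading terms

A matrix function $X(p)$ has *leading term* $\beta^pX_0$ if $\beta>0$, $X_0\ne0$ and $\beta^{-p}X(p)=X_0+O(\rho^p)$ for some $\rho<1$. We write $\operatorname{lc}(X)=X_0$, and set $\operatorname{lc}(0)=0$.

An *exponential sum* is a finite sum $\sum c_j\beta_j^p$ with positive *bases* $\beta_j$. If it is nonzero, it has a leading term. Having a leading term is preserved by products and quotients of scalar functions, and by square roots of positive ones. A nonzero matrix has a leading term if all its nonzero entries do.

For symmetric $X$, the matrix $\operatorname{sgn}X$ is obtained by replacing each eigenvalue by its sign, with $\operatorname{sgn}0=0$. For $X$ indexed by $V\times V$, the partial trace is $(Tr_2X)_{uv}=\sum_yX_{(u,y),(v,y)}$.

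## 3 Γ-limit of spectral clustering

Fix either criterion and put $N=n^2$. Define
$$\Delta=S(p)\otimes I-I\otimes S(p),$$
$$T_0=\Delta,\qquad T_r=\tfrac1r\,Tr(\Delta T_{r-1})\,\Delta-\Delta^2T_{r-1}\quad(1\le r<N), \tag{2}$$
and
$$Z=\sum_{r=0}^{N-1}\operatorname{lc}(T_r),\qquad R=Tr_2(\operatorname{sgn}Z). \tag{3}$$

**Theorem 1** *For both criteria, each nonzero $T_r$ has a leading term, so that $R$ is well defined.*

*(a) There are $\rho<1$ and orthogonal matrices $Q(p)=I+O(\rho^p)$ such that, for all large $p$ and all $m$,*
$$\mathcal M_m(S(p))=Q(p)\,\mathcal M_m(R).$$
*In particular, every limit point as $p\to\infty$ of elements of $\mathcal M_m(S(p))$ lies in $\mathcal M_m(R)$, and every point of $\mathcal M_m(R)$ is such a limit.*

*(b) For the ratio cut with integer scales and integer factors at most $\Omega$, the Hausdorff distance satisfies, for all $p>0$ and all $m$,*
$$d_H\big(\mathcal M_m(L^{(p)}),\mathcal M_m(R)\big)\le (n\Omega)^{C_0n^2}\exp(-p/n^{C}).$$
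*Here $C_0$ is absolute and $C$ depends only on $w_1,\dots,w_k$.*

Equation (2) is the Faddeev–LeVerrier recursion for $\Delta^2$, multiplied by $\Delta$. Decell [10] used its last nonzero term to compute the pseudoinverse. We use all its terms, through the following property.

**Lemma 1** *Let $\Delta$ be a symmetric $N\times N$ matrix with orthonormal eigenvectors $v_i$ and eigenvalues $s_i$, where $|s_1|\ge\dots\ge|s_N|$. Define $T_r$ by (2). Then*

*(a) $T_rv_i=t_{r,i}v_i$, where $t_{r,i}$ is a nonnegative multiple of $s_i$;*

*(b) $T_r\neq0$ if and only if $r<\operatorname{rank}\Delta$, and $|t_{r,r+1}|\ge2^{1-N}\|T_r\|$;*

*(c) $\sum_r z^rT_r=\Delta\operatorname{adj}(I+z\Delta^2)$.*

So each nonzero eigenvalue of $\Delta$, however small, reappears with the same sign as an eigenvalue of some $T_r$ that is comparable to $\|T_r\|$. Let $\beta_r^p\operatorname{lc}(T_r)$ be the leading term of $T_r$, and put
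$$\Phi(p)=\sum_{r:\,T_r\not\equiv0}\beta_r^{-p}T_r(p)=Z+O(\rho^p). \tag{4}$$
No cancellation occurs in this sum. Hence $\Phi$ has the same sign as $\Delta$, while its nonzero eigenvalues stay away from zero. This allows the sign to pass to the limit.

**Remark** The proof of theorem 1(a) uses only the symmetry of $S(p)$ and the existence of leading terms for the $T_r$. It therefore applies to every exponential sum of symmetric matrices. With $\varepsilon=e^{-p}$ it also applies to every symmetric analytic family $K(\varepsilon)$, where (3) resolves the ambiguity left in [17].

### 3.1 Solutions to the normalized cut problem

For the normalized cut, theorem 1 describes the limit of $D^{1/2}H$. The limit of $\operatorname{col}H$ needs more, since $D^{-1/2}$ can magnify entries that tend to zero.

Take $\rho$ as in (4), and an integer $\ell\ge1$ with $\rho^\ell(w_k/w_1)^n<1$. Let $g$ be a polynomial such that $g(0)=0$ and $g-\operatorname{sgn}$ vanishes to order $\ell$ at each nonzero eigenvalue of $Z$.

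Call $d$ a *break* if $d\in\{0,n\}$ or $\lambda_d(R)<\lambda_{d+1}(R)$. For a break $d\ge1$, let $\phi_d$ be a polynomial equal to $1$ at the first $d$ eigenvalues of $R$ and to $0$ at the others. Put
$$X_d(p)=D^{-1/2}\,\phi_d\big(Tr_2\,g(\Phi(p))\big)\,D^{1/2}.$$
Write $\wedge^dX$ for the matrix of $d\times d$ minors of $X$.

**Theorem 2** *The entries of $X_d$ are quotients of exponential sums. The matrix $\operatorname{lc}(\wedge^dX_d)$ has rank one, and its range is spanned by the Plücker vector of a $d$-dimensional subspace $U_d$. Put $U_0=\{0\}$, and let $d<m\le d'$ be consecutive breaks. Then the set of column spaces of the normalized cut minimizers converges exponentially, in the Hausdorff distance on the Grassmannian, to*
$$\{U:\ \dim U=m,\ U_d\subseteq U\subseteq U_{d'}\}.$$

## 4 Implementation

In this section the scales and factors are integers written in binary. Rational data reduce to this case by rescaling.

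---
**Algorithm 1** Exact Γ-limit.

**Input:** A graph with scales and factors, a criterion, and an accuracy $\varepsilon$.
**Output:** The matrix $R$, with error at most $\varepsilon$.

1. Set $A=L$ for the ratio cut, and $A=\operatorname{adj}(D)L$ for the normalized cut.
2. Let $T'_r$ be given by (2) with $A$ in place of $S(p)$. Find the leading term of each entry of each $T'_r$.
3. Form $Z$. For the ratio cut, $T_r=T'_r$. For the normalized cut, $T_r=(\det D)^{-2r-1}BT'_rB^{-1}$, where $B=D^{1/2}\otimes D^{1/2}$.
4. Approximate $\operatorname{sgn}Z$ by the Newton–Schulz iteration $X\mapsto(3X-X^3)/2$, started at $Z/\|Z\|_F$.
5. Return the partial trace.
---

**Time complexity of algorithm 1:** Call this task LIMIT, and measure cost in terms of the input length and $\log(1/\varepsilon)$.

A *branching program* is a directed acyclic graph with a source and a sink, whose arcs carry labels $c\,b^p$ with integers $c$ and $b\ge1$ written in binary. Its value $f(p)$ is the sum, over all source–sink paths, of the product of the labels. Let SIGN be the problem of deciding whether $f(p)>0$ for all large $p$.

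**Theorem 3** *The following hold for each of the two criteria.*

*(a) LIMIT is solvable in deterministic polynomial time if the number of scales is fixed, or if the number of primes dividing the scales is fixed.*

*(b) In general, LIMIT is solvable with polynomially many arithmetic operations and comparisons, on integers that may be exponentially long.*

*(c) LIMIT and SIGN are equivalent under polynomial-time Turing reductions. SIGN already reduces to finding the limit for $m=2$ and $\omega\equiv1$, given two explicit candidate subspaces.*

Consider a determinant whose entries are integer affine forms in $x_1,x_2,\dots$. As in [4], substitute $x_i=\pi_i^p$, with $\pi_i$ the $i$-th prime, so that distinct monomials receive distinct bases. The result is the value $f$ of a branching program of polynomial size [14]. The determinant vanishes identically exactly when neither $f$ nor $-f$ is eventually positive.

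Hence a deterministic polynomial-time algorithm for the exact limit on all graphs would derandomize symbolic determinant identity testing. To our knowledge this is open; see [12] for its consequences.

## 5 Applications and Analysis

This section concerns the ratio cut.

### 5.1 Comparison with PRcut

PRcut rests on contracting the heavy edges. The following classical first-order fact describes what contraction determines. The *compression* of a symmetric matrix to a subspace is the operator defined by restricting its quadratic form.

**Proposition 1** *Let $F$ be the space of functions constant on each component of the subgraph of edges of scale $>w_j$. Let $\kappa_1\le\dots\le\kappa_q$ be the eigenvalues of the compression of $L_j$ to $F$, and put $\kappa_{q+1}=\infty$. Then $\lambda_i(L^{(p)})/w_j^p\to\kappa_i$ for $i\le q$. If $m\le q$ and $\kappa_m<\kappa_{m+1}$, the span of the first $m$ eigenvectors of $L^{(p)}$ converges to that of the compression.*

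In the last case $M_j$ consists of the orthonormal bases of this one subspace, so $M_1=M_j=\mathcal M_m(R)$. Thus theorem 1 contains the conclusion of [8] in the absence of a tie. With a tie, even a small contracted graph does not make the problem easy: the graphs used for theorem 3(c) have $q=5$.

### 5.2 Comparison with the generic algorithm

**Theorem 4** *Fix $0<w_1<\dots<w_k$. Consider all connected graphs with scales in this set, and all $m$.*

*(a) The inclusion $\mathcal M_m(R)\subseteq M_1$ holds for all of them if and only if*
$$w_1w_{l+1}>w_l^2\qquad\text{for all }1<l<k. \tag{5}$$

*(b) The inclusion $M_1\subseteq\mathcal M_m(R)$ holds for all of them if and only if $k=1$.*

*Each failure occurs on five vertices, with $m=2$ and $\omega\equiv1$. When (5) fails, the two sets can be disjoint.*

Condition (5) asks that $\log(w_l/w_1)$ more than double at each step. It excludes, for example, any three equally spaced scales. Part (b) contradicts [8, Theorem 2]. The proof given there compares a point $\hat x$ with $(1-\epsilon)\hat x$, which does not satisfy the unit norm constraint.

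## 6 Conclusion

Formula (3) gives the limit of power spectral clustering for every graph, every number of clusters and both criteria. Contraction gives the same answer when it meets no tie. Breaking a tie correctly takes polynomial time for a fixed number of scales, and is equivalent to SIGN in general.

Algorithm 1 works with $n^2\times n^2$ matrices and is not proposed as a fast substitute for PRcut. We also claim no polynomial running time for the subspaces $U_d$ of theorem 2. Finding one for a fixed number of scales remains open.

## 7 Appendix

We use two standard facts. First, if $X,Y$ are symmetric and $h$ is $K$-Lipschitz on the union of their spectra, then
$$\|h(X)-h(Y)\|_F\le K\|X-Y\|_F. \tag{6}$$
Indeed, in terms of orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, the square of the left side is $\sum_{i,j}(h(x_i)-h(y_j))^2\langle u_i,v_j\rangle^2$.

**Lemma 2** (cf. [13]) *Let $(P_a)$ and $(P'_a)$ be finite families of orthogonal projectors, each summing to $I$, with $\delta=\sum_a\|P'_a-P_a\|<1$. There is an orthogonal $Q$ with $QP_aQ^t=P'_a$ for all $a$ and $\|Q-I\|\le2\delta$.*

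*Proof* The matrix $X=\sum P'_aP_a$ satisfies $\|X-I\|\le\delta$ and $XP_a=P'_aX$, and $X^tX$ commutes with each $P_a$. Take $Q=X(X^tX)^{-1/2}$. The singular values of $X$ are within $\delta$ of $1$, so $\|Q-X\|\le\delta$. ∎

### Proof of lemma 1

Let $e_r$ be the $r$-th elementary symmetric polynomial in $s_1^2,\dots,s_N^2$, and let $e_r^{(i)}$ be the same with $s_i^2$ omitted. We have
$$\sum_is_i^2e_{r-1}^{(i)}=re_r,\qquad e_r-s_i^2e^{(i)}_{r-1}=e_r^{(i)}.$$
Induction in (2) therefore gives $t_{r,i}=s_ie_r^{(i)}$. This proves (a) and (c).

Put $\pi_r=s_1^2\cdots s_r^2\,|s_{r+1}|$. The number $|t_{r,i}|$ is a sum of at most $2^{N-1}$ terms of the form
$$\prod_{j\in J}|s_j|\prod_{j\in J\cup\{i\}}|s_j|,\qquad |J|=r,\quad i\notin J.$$
Each term is at most $\pi_r$, and for $i=r+1$ one of them equals $\pi_r$. Hence
$$\pi_r\le|t_{r,r+1}|\le\|T_r\|\le2^{N-1}\pi_r.$$
Since $\pi_r>0$ exactly when $r<\operatorname{rank}\Delta$, (b) follows. ∎

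### Proof of theorem 1

*Leading terms.* For the ratio cut, the entries of $T_r$ are exponential sums. For the normalized cut,
$$S=(\det D)^{-1}D^{1/2}\big(\operatorname{adj}(D)L\big)D^{-1/2}.$$
Recursion (2) commutes with conjugation, and $T_r$ is homogeneous of degree $2r+1$ in $\Delta$. This proves the identity in step 3 of algorithm 1. So each entry of $T_r$ is a quotient of exponential sums times the square root of a positive such quotient. Thus each nonzero $T_r$ has a leading term, and (4) holds for some $\rho<1$.

*Convergence of the sign.* There is $c_0>0$ such that, for all large $p$,
$$\beta_r^{-p}\|T_r(p)\|\ge c_0\quad\text{whenever }T_r\not\equiv0. \tag{7}$$
Fix such a $p$ and apply lemma 1 to $\Delta(p)$. The eigenvalue of $\Phi(p)$ on $v_i$ is $\sum_r\beta_r^{-p}t_{r,i}$. It vanishes if $s_i=0$. If $s_i\ne0$, every nonzero summand has the sign of $s_i$. Moreover $T_{i-1}(p)\ne0$, and the summand with $r=i-1$ has modulus at least $c=2^{1-N}c_0$.

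Therefore $\operatorname{sgn}\Phi(p)=\operatorname{sgn}\Delta(p)$, and the spectrum of $\Phi(p)$ lies in the closed set $\{0\}\cup\{|x|\ge c\}$. So does the spectrum of its limit $Z$. The sign function is $1/c$-Lipschitz on this set, and (6) gives
$$\|\operatorname{sgn}\Delta(p)-\operatorname{sgn}Z\|_F\le c^{-1}\|\Phi(p)-Z\|_F. \tag{8}$$

*The minimizers.* Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $S(p)$. The eigenvalue of $\Delta(p)$ on $u_i\otimes u_j$ is $\lambda_i-\lambda_j$. Hence
$$R(p):=Tr_2\operatorname{sgn}\Delta(p)=\sum_i\Big(\sum_j\operatorname{sgn}(\lambda_i-\lambda_j)\Big)u_iu_i^t.$$
The coefficient of $u_iu_i^t$ is an integer of modulus less than $n$. As a function of $\lambda_i$, it is strictly increasing on the spectrum of $S(p)$. By (1),
$$\mathcal M_m(S(p))=\mathcal M_m(R(p))\quad\text{for every }m.$$

By (8) and the bound $\|Tr_2X\|_F\le\sqrt n\|X\|_F$, we have $R(p)\to R$. So $R$ also has integer eigenvalues of modulus less than $n$. For each integer $|a|<n$, let $P_a$ and $P'_a$ be the spectral projectors of $R$ and $R(p)$ at $a$, possibly zero. The indicator of $\{a\}$ is $1$-Lipschitz on $\mathbb Z$. Thus (6) and (8) give
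$$\delta=\sum_a\|P'_a-P_a\|\le2n^{3/2}c^{-1}\|\Phi(p)-Z\|_F. \tag{9}$$
Once $\delta<1$, lemma 2 gives $R(p)=Q(p)RQ(p)^t$ with $\|Q(p)-I\|\le2\delta$. Together with (4), this proves (a).

*The uniform bound.* If $k=1$, the minimizers do not depend on $p$ and the distance is zero. Otherwise let $\rho$ be the largest ratio less than $1$ of two products of $2n^2$ scales, with repetitions allowed.

By lemma 1(c), each entry of $T_r$ is a homogeneous polynomial of degree $2r+1\le2n^2$ in $w_1^p,\dots,w_k^p$, with integer coefficients. Expanding the adjugate bounds the sum of their moduli by $(n\Omega)^{O(n^2)}$, with an absolute implied constant. For $T_r\not\equiv0$ it follows that
$$\|\operatorname{lc}(T_r)\|\ge1,\qquad \|\beta_r^{-p}T_r-\operatorname{lc}(T_r)\|_F\le(n\Omega)^{O(n^2)}\rho^p.$$

Choose $C_0$ large. If $(n\Omega)^{C_0n^2}\rho^p<2$, then (7) holds with $c_0=1/2$, and (9) gives $2\delta\le(n\Omega)^{C_0n^2}\rho^p$. This quantity then bounds $d_H$. In the opposite case it does so trivially, since $d_H\le2$.

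Finally, we use the theory of linear forms in logarithms [3]. For fixed positive integers $w_i$ there is $C'$ such that every nonzero sum $\sum a_i\log w_i$, with integers $|a_i|\le K$ and $K\ge2$, has modulus at least $K^{-C'}$. Taking $K=2n^2\le n^3$ gives $\log(1/\rho)\ge n^{-3C'}$. This proves (b). ∎

### Proof of theorem 2

With $B=D^{1/2}\otimes D^{1/2}$, the entries of $B^{-1}\Phi B$ are quotients of exponential sums. Also $D^{-1/2}(Tr_2X)D^{1/2}=Tr_2(B^{-1}XB)$. Hence
$$X_d=\phi_d\big(Tr_2\,g(B^{-1}\Phi B)\big),$$
which proves the first assertion.

Each nonzero eigenvalue of $\Phi(p)$ has modulus at least $c$. By Weyl's inequality it lies within $O(\rho^p)$ of a nonzero eigenvalue of $Z$. The choice of $g$ therefore gives $g(\Phi)=\operatorname{sgn}\Delta+O(\rho^{\ell p})$, and so
$$\phi_d(Tr_2\,g(\Phi))=\phi_d(R(p))+O(\rho^{\ell p}).$$

For large $p$, the matrix $R(p)$ is conjugate to $R$. Thus $\phi_d(R(p))$ projects onto the first $d$ eigenvectors of $S(p)$. The matrix $\Pi_d=D^{-1/2}\phi_d(R(p))D^{1/2}$ is then a projector onto the span $U_d(p)$ of the first $d$ eigenvectors of $D^{-1}L$. Since $\|D^{1/2}\|\,\|D^{-1/2}\|=O((w_k/w_1)^{p/2})$,
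$$\|\wedge^dX_d-\wedge^d\Pi_d\|=O\big((w_k/w_1)^{dp/2}\rho^{\ell p}\big).$$
This decays exponentially by the choice of $\ell$.

Now $\wedge^d\Pi_d$ is a rank-one projector, so its norm is at least $1$. Consequently $\wedge^dX_d$ is nonzero, and the base $\beta$ of its leading term is at least $1$. It follows that $\beta^{-p}\wedge^d\Pi_d$ converges exponentially to $\operatorname{lc}(\wedge^dX_d)$, which therefore has rank one.

Choose a column that is nonzero in this limit. It gives Plücker vectors of $U_d(p)$ converging exponentially to a nonzero vector. The Plücker map is a smooth embedding of the compact Grassmannian, so $U_d(p)\to U_d$ exponentially.

For consecutive breaks $d<m\le d'$ and large $p$, (1) shows that the minimizing column spaces are exactly the $m$-dimensional subspaces between $U_d(p)$ and $U_{d'}(p)$. Apply lemma 2 to the orthogonal projectors onto $U_d(p)$, $U_{d'}(p)\cap U_d(p)^\perp$ and $U_{d'}(p)^\perp$, and to their limits. This gives the Hausdorff convergence. ∎

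### Proof of theorem 3

*Steps 3–5 take polynomial time.* The entries of $T'_r$ are polynomials of degree at most $2n^3$ in the $w_i^p$. By the identity in lemma 1(c), which is preserved by conjugation, their coefficients are integers of polynomial length. Given their leading terms, the leading bases of the entries of $T_r$ are square roots of known rationals, and can be compared exactly.

We obtain $Z=B_0Z'B_0^{-1}$, with $Z'$ rational of polynomial length. For the ratio cut $B_0=I$. For the normalized cut $B_0$ is diagonal, with entries $(\operatorname{lc}(D_{uu})\operatorname{lc}(D_{vv}))^{1/2}$. The characteristic polynomial of $Z'$ shows that the nonzero eigenvalues of $Z/\|Z\|_F$ have modulus at least $2^{-\mathrm{poly}}$.

The odd map $x\mapsto(3x-x^3)/2$ preserves $[0,1]$. It multiplies $x\le1/2$ by at least $11/8$. For $x\ge1/2$ it multiplies $1-x$ by at most $3/4$. So polynomially many iterations suffice. Each magnifies a small error by a bounded factor, so polynomial working precision suffices too. It remains to implement step 2.

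*Proof of (a).* Run (2) on explicit exponential sums, merging equal bases. Each sum has at most $(2n^3+1)^k$ terms. If only $q$ primes divide the scales, it has at most $(2n^3\log_2w_k+1)^q$ terms.

*LIMIT reduces to SIGN.* The determinant has a branching program of polynomial size, constructible in polynomial time [14]. Sums and products of programs are obtained by parallel and series composition. By lemma 1(c) and interpolation at integer values of $z$, a known positive integer multiple of each entry of $T'_r$ is the value $f$ of a program of polynomial size.

If the program has encoding length $\nu$, its bases are at most $2^\nu$, and so is the sum of the moduli of its coefficients. Queries for $f$ and $-f$ decide whether $f\equiv0$, and otherwise let us assume that $f$ is eventually positive. Its leading base is the largest integer $\beta$ for which $2f-\beta^p$ is eventually positive. Its leading coefficient is the largest integer $c$ for which $2f-(2c-1)\beta^p$ is eventually positive. Binary search finds both.

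*Proof of (b).* We evaluate at a very large argument, as in [2]. At $p=4^\nu$ the non-leading terms of $f$ have total modulus at most
$$2^\nu(1-2^{-\nu})^p\beta^p<\beta^p.$$
So the sign of $f(4^\nu)$ is the eventual sign. Each label is evaluated with $2\nu$ squarings, and $f$ by dynamic programming. This answers every query in the preceding reduction.

*SIGN reduces to LIMIT.* The construction combines signed double covers [6] with the idea of encoding an interaction at a high order of perturbation theory [11].

**Step 1: the graph.** Replace $f$ by $2^pf-1$. This does not change the answer, and it makes $f$ nonzero. As the bases and coefficients are integers, $|f(p)|\ge1/2$ for large $p$.

Simulate each coefficient $c\ne0$ by a sign and a subprogram of size $O(1+\log|c|)$ with $|c|$ paths. Delete useless arcs and vertices, and subdivide arcs using the label $1$. We may then assume that the program is simple and layered, that all its source–sink paths have length $\ell\ge2$, and that its labels are $\pm b_e^p$. Put $b=\max(2,\max_eb_e)$ and $\Lambda=2b^{\ell+1}$.

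Take two copies of the program. Identify the source of the first with the sink of the second, and call this vertex $s$. Identify the other two ends and call that vertex $t$. Forgetting directions gives a signed graph $\Sigma$.

The graph $\mathcal G$ has two vertices $v^+,v^-$ for each vertex $v$ of $\Sigma$, and a hub $o$. Call $s^\pm,t^\pm$ the *terminals*. All factors are $1$, and the edges are as follows.

- A positive edge $e=uv$ of $\Sigma$ gives $u^+v^+$ and $u^-v^-$. A negative one gives $u^+v^-$ and $u^-v^+$. These have scale $b_e$.
- The four edges between $\{s^+,s^-\}$ and $\{t^+,t^-\}$ have scale $2b$.
- The hub is joined to the terminals at scale $\Lambda$, and to all other vertices at scale $2\Lambda$.

There are two commuting involutive automorphisms fixing $o$. The first, $\sigma$, exchanges $v^+$ and $v^-$. The second, $\tau$, exchanges the two copies of the program, and hence $s^\pm$ and $t^\pm$.

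**Step 2: two candidates.** Apply proposition 1 at scale $\Lambda$. There are five components. If $n'$ is the number of non-terminals, the compressed eigenvalues are $0,1,1,1,1+4/n'$. So the span of the second, third and fourth eigenvectors of $L^{(p)}$ converges to the span of
$$x_0=(1,1,-1,-1),\qquad x_+=(1,-1,1,-1),\qquad x_-=(1,-1,-1,1).$$
These vectors are written on $(s^+,s^-,t^+,t^-)$ and vanish elsewhere.

The three vectors have different parities under $(\sigma,\tau)$, and the converging span is invariant under both automorphisms. For large $p$ it therefore splits into three eigenlines with these parities, converging to the lines of $x_0,x_+,x_-$. Let $\mu_0,\mu_+,\mu_-$ be their eigenvalues.

Each of these eigenvectors is odd under $\sigma$ or $\tau$, so it vanishes at $o$. The eigenvalue equation at $s^+$ gives
$$\mu_0=\Lambda^p+4(2b)^p+O(b^p),\qquad \mu_\pm=\Lambda^p+2(2b)^p+O(b^p).$$
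Thus $\{\lambda_2,\lambda_3\}=\{\mu_+,\mu_-\}$.

**Step 3: their order.** Identify a $\sigma$-odd vector with its values at the vertices $v^+$. On such vectors, $L^{(p)}$ acts as a symmetric matrix indexed by $\Sigma$. Its off-diagonal entries are the negatives of the labels, and its diagonal entries at $s$ and $t$ have a common value $d$.

Its block on the other vertices is $(2\Lambda)^pI-Y$, where $\|Y\|=O(b^p)$. Let $c_s,c_t$ be the vectors of labels of the edges at $s,t$. For $0\le\mu\le2\Lambda^p$ and large $p$, put
$$\zeta=(2\Lambda)^p-\mu\ge\Lambda^p,\qquad g_{uv}(\mu)=\langle c_u,(\zeta I-Y)^{-1}c_v\rangle.$$
Eliminating the other vertices from the eigenvalue equation gives
$$h(\mu_\pm)=d\mp g_{st}(\mu_\pm),\qquad\text{where }h(\mu)=\mu+g_{ss}(\mu). \tag{10}$$
For large $p$ we have $h'(\mu)=1+\|(\zeta I-Y)^{-1}c_s\|^2\in[1,2]$.

Expand $g_{st}=\sum_{i\ge0}\zeta^{-i-1}\langle c_s,Y^ic_t\rangle$. A factor $Y$ stays within one copy of the program and changes the layer by at most one. So the terms with $i<\ell-2$ vanish. For $i=\ell-2$, exactly the source–sink paths of the two copies contribute, giving $2f(p)$. The remaining terms sum to $O(b^{(\ell+1)p}\zeta^{-\ell})$. Hence, uniformly in $\mu$,
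$$\zeta^{\ell-1}g_{st}(\mu)=2f(p)+O(2^{-p}).$$

By (10), $h(\mu_-)-h(\mu_+)=g_{st}(\mu_-)+g_{st}(\mu_+)$. So $\mu_--\mu_+$ eventually has the sign of $f$, and
$$|\mu_--\mu_+|\ge\tfrac12(2\Lambda)^{-(\ell-1)p}. \tag{11}$$
The limiting subspace for $m=2$ is therefore $\operatorname{span}(\mathbf 1,x_+)$ if $f$ is eventually positive, and $\operatorname{span}(\mathbf 1,x_-)$ otherwise. The vectors $x_\pm$ are eigenvectors of $R$ with distinct integer eigenvalues. Knowing $R$ to within $1/4$ decides between the two cases.

**Step 4: the normalized cut.** Take two copies of $\mathcal G$ and join corresponding vertices at scale $K=(2\Lambda)^{\ell+2}$. Let $S(p)$ be the normalized Laplacian of the new graph, and keep $L,D$ for $\mathcal G$.

On vectors that are odd under the exchange of the copies, $S(p)\to2I$. On even vectors, $S(p)\to0$, and $K^pS(p)$ acts as
$$(I+K^{-p}D)^{-1/2}L\,(I+K^{-p}D)^{-1/2}=L+O((2\Lambda)^{-\ell p}).$$
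By step 2 and (11), this error is negligible compared with the distance from each of $\mu_\pm$ to the rest of the spectrum of $L$. The second and third eigenvectors therefore have the same limits as before, repeated on both copies and in the same order. The degrees are all asymptotic to $K^p$, so the column spaces of the minimizers have the corresponding limit as well. ∎

### Proof of proposition 1

The min–max principle, applied to $F$, bounds $\lambda_i/w_j^p$ for $i\le q$. Take any subsequence along which these ratios and the first $q$ orthonormal eigenvectors converge. The bound forces each limiting vector to be annihilated by every $L_l$ with $l>j$. So the limiting vectors form an orthonormal basis of $F$.

Project the eigenvalue equations onto $F$, which removes the terms with $l>j$, and divide by $w_j^p$. In the limit, this basis diagonalizes the compression of $L_j$, with eigenvalues in nondecreasing order. Both assertions follow. ∎

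### Proof of theorem 4

*Sufficiency in (a).* We first describe the sets $M_l$. Start with $U_{k+1}=\{0\}$ and $F_{k+1}=\mathbb R^n$. Let $\tau_l$ be the $(m-\dim U_{l+1})$-th eigenvalue of the compression of $L_l$ to $F_{l+1}$. Split
$$F_{l+1}=N_l^-\oplus F_l\oplus N_l^+$$
according to the eigenvalues below, equal to and above $\tau_l$. Put $U_l=U_{l+1}\oplus N_l^-$. By induction and (1),
$$M_l=\{H: H^tH=I,\ U_l\subseteq\operatorname{col}H\subseteq U_l\oplus F_l\},\qquad \dim U_l<m\le\dim(U_l\oplus F_l).$$

Put $V_l=N_l^-\oplus N_l^+$ for $l\ge2$, and $V_1=F_2$. These spaces form an orthogonal decomposition of $\mathbb R^n$. Let $J_l$ be the compression of $L_l-\tau_lI$ to $V_l$. Choose $\eta\ne0$ smaller in modulus than all nonzero eigenvalues of $J_1$, and put
$$S_\eta=\sum_lw_l^p(L_l-\tau_lI)+\eta w_1^pI,\qquad J=(J_1+\eta I)\oplus J_2\oplus\dots\oplus J_k.$$
The matrix $J$ is invertible.

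The bilinear form of $L_l-\tau_lI$ vanishes on $F_{l+1}\times F_l$. So the $(a,a)$ block of $S_\eta$, divided by $w_a^p$, tends to that of $J$. For $a>b$, the $(a,b)$ block is $O(w_{a-1}^p)$. We have
$$w_{a-1}^2<w_1w_a\le w_bw_a,$$
by (5) if $a\ge3$ and trivially if $a=2$. With $\Theta=\bigoplus_lw_l^{p/2}I_{V_l}$, it follows that
$$S_\eta=\Theta J(p)\Theta,\qquad J(p)\to J.$$
This is a diagonal scaling of the kind studied for analytic families in [17]. We argue directly.

Let $\Pi$ be the negative spectral projector of $J$, which commutes with $\Theta$, and let $c=\|J^{-1}\|^{-1}$. Let $x$ be a unit eigenvector of $S_\eta$ with eigenvalue $\lambda>0$, and put $y=\Theta x$. Then
$$\lambda\|\Pi x\|^2=\langle\Pi y,J(p)y\rangle\le-c\|\Pi y\|^2+o(\|y\|^2).$$
So both $\lambda\|\Pi x\|^2$ and $\|\Pi y\|^2$ are $o(\|y\|^2)$. The second estimate gives $\lambda=\langle y,J(p)y\rangle\ge(c-o(1))\|y\|^2$. The first then gives $\|\Pi x\|\to0$.

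By Sylvester's law, $S_\eta$ and $J$ have the same inertia for large $p$. Hence the positive and negative spectral subspaces of $S_\eta$ converge to those of $J$. The negative subspace of $J$ is $U_1$ if $\eta>0$, and $U_1\oplus F_1$ if $\eta<0$.

Since $S_\eta$ differs from $L^{(p)}$ by a multiple of $I$, its negative subspace is spanned by an initial segment of the eigenvectors of $L^{(p)}$, followed by a gap. Its dimension is less than $m$ for $\eta>0$, and at least $m$ for $\eta<0$. By (1), the column space of every minimizer lies between these two subspaces. Passing to the limit gives $\mathcal M_m(R)\subseteq M_1$.

*The counterexamples.* Take the five-vertex graph of the introduction with $\omega\equiv1$ and $m=2$, and with light, middle and heavy scales $w'<w<w''$. Let $F$ be the space of vectors of sum zero supported on $\{a,b,c\}$.

The compression of the middle Laplacian to the vectors with $x_u=x_v$ has eigenvalues $0,1,1,5/2$, and its eigenspace for $1$ is $F$. Without the light edge, $M_1$ therefore allows $\operatorname{span}(\mathbf 1,f)$ for every nonzero $f\in F$. With the light edge it also requires $f_a=f_c$, that is, $f\propto(1,-2,1)$.

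To find the true limit, put $\varepsilon=(w/w'')^p$ and $\delta=(w'/w)^p$, with $\delta=0$ if the light edge is absent. In the coordinates $(a,b,c,u,v)$, write a vector $x\perp\mathbf 1$ as the orthogonal sum
$$x=f+\alpha(2,2,2,-3,-3)+t(0,0,0,1,-1),\qquad f\in F.$$
Direct expansion gives
$$\langle x,(w^{-p}L^{(p)}-I)x\rangle=20\alpha^2+(t-5\alpha)^2+\frac{(2t+\varepsilon f_c)^2}{\varepsilon}+\delta(f_a-f_c)^2-\varepsilon f_c^2. \tag{12}$$

Suppose that the light edge is absent or that $w'w''\le w^2$. Then $\delta/\varepsilon\to\gamma\in\{0,1\}$. Put
$$\psi(f)=\gamma(f_a-f_c)^2-f_c^2,$$
and let $\psi_*$ be its minimum over the unit vectors of $F$. Taking $\alpha=0$ and $t=-\varepsilon f_c/2$, and normalizing, shows that the minimum of (12) over unit vectors is at most $\varepsilon(\psi_*+o(1))$. The first three terms of (12) are nonnegative. So for a unit second eigenvector we have $\alpha,t\to0$, and each limit point is a unit vector of $F$ minimizing $\psi$.

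If $\gamma=0$, the minimizing direction is $(1,1,-2)$. If $\gamma=1$, the unit vector along $(1,-2,1)$ has $\psi=-1/6$, whereas the one along $(1,-3,2)$ has $\psi=-3/14$. In neither case is $(1,-2,1)$ a limiting direction.

If (5) fails at $l$, take $(w',w,w'')=(w_1,w_l,w_{l+1})$. Then $M_1$ and $\mathcal M_2(R)$ are disjoint, which completes (a).

If $k\ge2$, omit the light edge and use any two scales. The limit is a single subspace, while $M_1$ allows a continuum of them. If $k=1$, the minimizers equal $M_1$ for every $p$. This proves (b).

These computations give the first two rows of the table in the introduction. The third follows from (a), since $1\cdot5>2^2$. ∎
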